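# Subspace learning with isospectral matrix flows: arbitrary spectra under partly random teaching

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the locally implementable learning rule $\dot H=[H,[H,pp^T]]$, where the teaching signal $p(t)$ lies in a $k$-dimensional subspace $\mathcal P$. The convergence theorem of Dehaene and Vandewalle requires a principal eigenvalue of multiplicity $k$. We remove this requirement for signals in which a positive fraction of the presentations are random, with durations that can be arbitrarily short and with patterns that span $\mathcal P$ and do not split into two orthogonal groups. The other presentations may be chosen by an adversary in $\mathcal P$. For every spectrum and every initial state we find the eigenvalues that $\mathcal P$ almost surely acquires. Convergence is exponential in the number of presentations. When $\lambda_k>\lambda_{k+1}$, the dominant subspace tends to $\mathcal P$ exactly when none of its eigenvectors starts orthogonal to $\mathcal P$. Persistent excitation cannot replace randomness: whenever $\lambda_1>\lambda_k>\lambda_{k+1}$, some periodic spanning signal fails on an open set of initial states. For a principal eigenvalue of multiplicity at least $k$, we give a necessary and sufficient condition on a deterministic signal for learning from almost every initial state, with the exact exceptional set and a global rate.

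## 1. Introduction

A learning rule that each connection of a network can execute on its own is useful only if the resulting global behavior can be predicted. Dehaene and Vandewalle [1] proposed the rule

$$\dot H=H^2pp^T-2Hpp^TH+pp^TH^2 \tag{1}$$

for a symmetric weight matrix $H\in\mathbb R^{n\times n}$ and a signal $p(t)$ in a subspace $\mathcal P$ of dimension $k$, where $1\le k<n$. On the *local* scale, a connection needs only the entries of $p$, $Hp$ and $H^2p$ at its two ends.

On the *global* scale, the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ are preserved. Theorem 1 of [1] assumes that $\lambda_1=\dots=\lambda_k>\lambda_{k+1}$ and that every tail of the signal spans $\mathcal P$. It states that the principal eigenspace converges to $\mathcal P$, except from an unspecified thin set of initial states. An exactly multiple eigenvalue is destroyed by almost any error in the initial weights, so it is natural to ask what happens without it. We prove three results.

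- With partly random teaching, from a spanning pattern set that has no orthogonal splitting, no assumption on the spectrum is needed. The outcome is determined for every initial state (Theorem 1, our main result).
- For deterministic signals the multiplicity assumption is necessary, even under persistent excitation (Theorem 2).
- With multiplicity at least $k$, a given signal succeeds either from all initial states outside an explicit algebraic set, or from almost none. A linear equation that does not involve the spectrum decides which (Theorem 3). In particular, the spanning condition printed in [1] is too weak.

Earlier work covers two special situations. If $pp^T$ is replaced by a constant matrix, (1) is Brockett's gradient flow [2]. Li and Feng [8] treat related iterations for a fixed matrix observed with perturbations. If $H$ has only two distinct eigenvalues, (1) is the projector form of Oja's subspace flow, a Riccati equation that can be linearized. Its global behavior for constant data is known [3, 4], and there are partial results for time varying data [5]. Among related discrete algorithms, global convergence is known for independent samples [6], and convergence from a neighborhood of the target for persistently exciting data [7].

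With a varying signal and a general spectrum, neither the autonomous gradient structure nor the linearization is available. Indeed, $H(t)$ need not converge at all. We know of no earlier global convergence theorem for (1) without the multiplicity assumption.

## 2. Theory

### 2.1. The flow and its visible spectrum

Signals are piecewise continuous and locally bounded, with values in $\mathcal P$. We write $P$ for the orthogonal projection onto $\mathcal P$, $\|\cdot\|$ for the Frobenius norm, and $A^+$ for the pseudoinverse. The symmetric matrices with the spectrum of $H_0=H(0)$ form a compact manifold $\mathcal O$, and "almost every initial state" refers to its volume.

With $N=pp^T$, equation (1) reads $\dot H=[H,[H,N]]$. Relative to $\mathcal P\oplus\mathcal P^\perp$, write

$$H=\begin{pmatrix}S&B^T\\ B&D\end{pmatrix},$$

and regard $N$ also as a $k\times k$ matrix. We use three properties.

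1) We have $H=\Theta H_0\Theta^T$, where $\Theta$ is orthogonal, $\Theta(0)=I$ and $\dot\Theta=[N,H]\Theta$ [1, 2]. An eigenvector $x=(u,v)$ with eigenvalue $\nu$, carried along by $\Theta$, therefore satisfies

$$\dot x=(\nu I-H)Nx,\qquad \dot u=(\nu I-S)Nu. \tag{2}$$

2) Call an eigenvector *hidden* if it is orthogonal to $\mathcal P$. By (2), hidden eigenvectors do not move, and no other eigenvector becomes hidden in finite time. Their span $\mathcal Z$ is thus constant, and (1) restricts to $\mathcal Z^\perp\supset\mathcal P$. We call the eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$ of $H_0$ on $\mathcal Z^\perp$ *visible*. There are at least $k$ of them.

3) The blocks obey

$$\begin{aligned}
\dot S&=[S,[S,N]]+B^TBN+NB^TB,\\
\dot B&=(BS+DB)N-2BNS,\\
\dot D&=-2BNB^T.
\end{aligned} \tag{3}$$

So $D$ is nonincreasing in the semidefinite order, and has a limit $D_\infty$ for every signal.

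When $\lambda_k>\lambda_{k+1}$, the *dominant subspace* is the sum of the eigenspaces for $\lambda_1,\dots,\lambda_k$.

### 2.2. Convergence for an arbitrary spectrum

Let $\mu$ be a probability measure on $\mathcal P$, with support $\Xi$. We call $\Xi$ *irreducible* if it spans $\mathcal P$ and is not contained in $\mathcal V\cup\mathcal V^\perp$ for any subspace $0\ne\mathcal V\subsetneq\mathcal P$. A basis with no two orthogonal vectors is an example. Let $\rho$ be a probability measure on $(0,\infty)$ that gives positive mass to every interval $(0,h)$, and let $0<\epsilon\le1$.

A *partly random signal* is presented in rounds $[t_j,t_{j+1})$, with $t_0=0$. There is a filtration $(\mathcal F_j)$ for which $H(t_j)$ is $\mathcal F_j$-measurable. In round $j$ an $\mathcal F_{j+1}$-measurable triple $(\eta_j,\xi_j,\tau_j)$ is drawn, independently of $\mathcal F_j$, with law $\mathrm{Bernoulli}(\epsilon)\otimes\mu\otimes\rho$.

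- If $\eta_j=1$, the pattern $p=\xi_j$ is presented for a time $\tau_j$.
- If $\eta_j=0$, any signal in $\mathcal P$ is presented for any finite time. This choice may depend on the state and on the whole past.

**Theorem 1** *Consider (1) with a partly random signal for which $\Xi$ is irreducible. Let $H_0$ be any symmetric matrix, and let $s_1(t)\ge\dots\ge s_k(t)$ be the eigenvalues of $S(t)$. There are a constant $c>0$ and an almost surely finite random variable $C$ such that, almost surely,*

$$\|B(t)\|^2+\|D(t)-D_\infty\|+\sum_{i=1}^k|s_i(t)-\kappa_i|\le Ce^{-cj}\qquad(j\ge0,\ t\ge t_j). \tag{4}$$

*Suppose in addition that $\lambda_k>\lambda_{k+1}$. If $H_0$ has no hidden eigenvector with eigenvalue at least $\lambda_k$, the dominant subspace converges to $\mathcal P$ almost surely, exponentially in $j$. Otherwise it does not converge to $\mathcal P$ for any signal.*

For a simple spectrum, the exceptional set is thus a union of $k$ submanifolds of codimension $k$.

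Irreducibility cannot be omitted. Suppose that $\Xi\subset\mathcal V\cup\mathcal V^\perp$ and $\epsilon=1$. Choose $H_0$ with simple spectrum and no hidden eigenvector, such that $\mathcal V$ is invariant and contains the eigenvector for $\lambda_n$. The flow preserves the splitting $\mathcal V\oplus\mathcal V^\perp$. Hence $s_k(t)=\lambda_n<\kappa_k$ for all $t$.

The difficulty in the proof is that the set $B=0$ is invariant for every signal, also when $S$ carries the wrong eigenvalues. The random input has no component across these traps, so escape results that need such a component, like [9], do not apply. We follow instead the direction of the small vector $u$ in (2). Passing to directions, and studying which directions can be reached, are ideas from the theory of randomly switched vector fields [10, 11]. Here we show that a certain cone of directions can always be reached near a trap, and that the monotonicity of $D$ forbids repeated visits to it.

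### 2.3. Steering away from a wrong subspace

Throughout this subsection $\Xi$ is irreducible and all matrices act on $\mathcal P$.

**Lemma 1** *For every $R>1$ there are $\xi^1,\dots,\xi^k\in\Xi$ and $d_1,\dots,d_k>0$ with the following properties. The eigenvalues of $\bar N=\sum_l d_l\xi^l(\xi^l)^T$ are positive and satisfy $\sigma_i>R\sigma_{i+1}$, and no eigenvector of $\bar N$ is orthogonal to any $\xi^l$.*

*Proof.* Choose a basis from $\Xi$ one vector at a time, each new vector being neither in the span of its predecessors nor orthogonal to it. Irreducibility allows this. The resulting basis cannot be divided into two nonempty orthogonal groups.

For decreasing weights, the minimax principle bounds $\sigma_i/d_i$ above and below by positive constants that depend only on the basis. So the eigenvalue condition holds on some open ball of weights $d$. On that ball the eigenvalues and suitably signed unit eigenvectors are analytic in $d$.

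Fix one such pair $\sigma(d),e(d)$. Let $L$ be the nonempty set of indices for which $e^T\xi^l$ does not vanish identically, and let $\mathcal V$ be the span of the corresponding patterns. Then

$$y:=\sigma e=\sum_{l\in L}c_l\xi^l\in\mathcal V,\qquad c_l=d_l\,e^T\xi^l .$$

Near a point where $e^T\xi^l\ne0$ for all $l\in L$, we can recover $d_l=c_l|y|/(y^T\xi^l)$ smoothly from $y$. With the other weights fixed, the map $(d_l)_{l\in L}\mapsto y$ is therefore a local diffeomorphism into $\mathcal V$. Each $\xi^l$ with $l\notin L$ is orthogonal to its image, and hence to $\mathcal V$. By the choice of basis, $L=\{1,\dots,k\}$.

The product of all the functions $e^T\xi^l$, over all eigenvectors and patterns, is thus a nonzero analytic function. Choose $d$ where it does not vanish. ∎

On $B=0$, with $A=\nu I-S$, equations (2) and (3) become

$$\dot A=-[A,[A,N]],\qquad \dot u=ANu. \tag{5}$$

**Lemma 2** *Suppose that $A$ has a positive eigenvalue and $Au\ne0$. Then some finite sequence of patterns from $\Xi$, with durations in the support of $\rho$, steers (5) to a state with $u^TAu>0$.*

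*Proof.* The vector $b=Au$ satisfies

$$\dot b=(2AN-NA)b,\qquad u^TAu=b^TA^+b. \tag{6}$$

We work on the compact manifold of pairs $(A,[b])$, where $A$ has the given spectrum and $[b]$ is a line in its range. Let $\mathcal R$ be the closure of the set of pairs that can be reached. It suffices to find a point of $\mathcal R$ with $b^TA^+b>0$, since this is an open condition.

Sums of admissible durations are dense in $[0,\infty)$, so $\mathcal R$ is forward invariant under the flow of each pattern. The vector field is linear in $N$. By the product formula for flows, $\mathcal R$ is also forward invariant under the flow with $N=\bar N$ from Lemma 1.

Take $R$ larger than all ratios of absolute values of nonzero eigenvalues of $A$. Use the eigenvectors $e_1,\dots,e_k$ of $\bar N$ as a basis. Let $w=\xi^1$, all of whose coordinates $w_i$ are nonzero.

We use twice the following consequence of the stable manifold theorem.

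($*$) *Let a closed forward invariant set contain a smooth arc that starts at a hyperbolic equilibrium, with initial velocity outside the stable subspace. Then the set contains another point whose backward orbit tends to that equilibrium.*

Indeed, points of the arc close to the equilibrium are not on the local stable manifold, so their orbits leave a fixed small ball. The exit times tend to infinity as the points approach the equilibrium. A limit of exit points has its whole backward orbit in the closed ball, and so lies on the unstable manifold.

*Sorting $A$.* Take a point of $\mathcal R$ that minimizes $\operatorname{tr}(A\bar N)$. Under the $\bar N$-flow this function has derivative $-\|[A,\bar N]\|^2$. So at this point $A=A_*=\operatorname{diag}(a_1,\dots,a_k)$. The tangent space at $A_*$ has coordinates $X_{ij}$ with $i<j$ and $a_i\ne a_j$, and the linearized flow is

$$\dot X_{ij}=(a_i-a_j)(\sigma_i-\sigma_j)X_{ij}.$$

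It is hyperbolic. Presenting $w$ gives an arc whose velocity has coordinates $-(a_i-a_j)^2w_iw_j$, all nonzero. If there were an unstable direction, ($*$) applied to the projection of $\mathcal R$ would give a smaller value of $\operatorname{tr}(A\bar N)$. Hence $a_1\le\dots\le a_k$, the matrix $A_*$ is a sink, and $a_k>0$.

*Turning $b$.* Over $A_*$ the $\bar N$-flow is $\dot b_j=a_j\sigma_jb_j$. By the choice of $R$, the nonzero numbers $a_j\sigma_j$ are distinct. So every line $[b]$ tends to some $[e_i]$ with $a_i\neq0$, and the equilibria $(A_*,[e_i])$ are hyperbolic. Among those in $\mathcal R$, choose the one with the largest $a_i\sigma_i$. If $a_i>0$ we are done.

Suppose that $a_i<0$. In the linearization at this equilibrium, the coordinates $x=A_{ki}$ and $z=b_k/b_i$ satisfy

$$\dot x=-hx,\qquad \dot z=gz+(2\sigma_i-\sigma_k)x,$$

where $h=(a_k-a_i)(\sigma_i-\sigma_k)>0$ and $g=a_k\sigma_k-a_i\sigma_i>0$. The functional

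$$\phi=(g+h)z+(2\sigma_i-\sigma_k)x$$

obeys $\dot\phi=g\phi$, so it vanishes on the stable subspace. By (5) and (6), presenting $w$ gives the velocity $\dot x=-(a_k-a_i)^2w_iw_k$, $\dot z=(2a_k-a_i)w_iw_k$. On this velocity $\phi$ takes the value

$$\big[(g+h)(2a_k-a_i)-(2\sigma_i-\sigma_k)(a_k-a_i)^2\big]w_iw_k=a_k\,g\,w_iw_k\ne0 .$$

By ($*$), $\mathcal R$ contains another point whose backward orbit tends to $(A_*,[e_i])$. That point lies over $A_*$, because $A_*$ is a sink. Its vector $b$ must then have a component along some $e_j$ with $a_j\sigma_j>a_i\sigma_i$. Its forward limit contradicts the choice of $i$. ∎

### 2.4. Proof of Theorem 1

To prove (4) we restrict to $\mathcal Z^\perp$. We may thus assume that no eigenvector is hidden, and that $n>k$, since otherwise there is nothing to prove. A subscript $j$ denotes evaluation at $t_j$. Put

$$V=\sum_{i=1}^k(\kappa_i-s_i).$$

Each term is nonnegative by interlacing, and (3) gives $\dot V=-2|Bp|^2$.

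*Step 1: $B_j\to0$.* Choose $R,\alpha>0$ with $\int_{|\xi|\le R}\xi\xi^Td\mu\succeq4\alpha I$. While a pattern with $|\xi|\le R$ is presented, (3) bounds $\|\dot B\|$ by a constant times $\|B\|$. So there is an $h>0$ with $\rho([h,\infty))>0$ such that

$$R^2\|B(t)-B_j\|^2\le\alpha\|B_j\|^2$$

during the first $h$ time units of such a round. During that time $|B\xi|^2\ge\frac12|B_j\xi|^2-\alpha\|B_j\|^2$. Since $V$ never increases, we obtain

$$\mathbb E[V_j-V_{j+1}\mid\mathcal F_j]\ge2\epsilon\alpha h\,\rho([h,\infty))\,\|B_j\|^2. \tag{7}$$

Hence $\sum_j\|B_j\|^2<\infty$ almost surely.

All limit points of $H_j$ therefore have the form $\operatorname{diag}(S_*,D_\infty)$. The matrices $S_*$ share one list $\Sigma$ of eigenvalues, which is a sublist of the spectrum. There are finitely many sublists. Fix one other than $(\kappa_1,\dots,\kappa_k)$, and let $\mathcal E$ be the event that it occurs. The largest eigenvalue $\nu$ in the complementary list exceeds $\min\Sigma$, and its multiplicity in $H$ exceeds its multiplicity in $\Sigma$. Define

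$$\psi(H)=\max\big\{u^T(\nu I-S)u:\ (u,v)\in\ker(\nu I-H),\ |u|=1\big\}.$$

*Step 2: $\limsup\psi(H_j)\le0$.* Put $Q=\nu I-D$. The eigenvector equations are $(\nu I-S)u=B^Tv$ and $Qv=Bu$. They imply $u^T(\nu I-S)u=v^TQv$.

Each ordered eigenvalue of $Q(t)$ is nondecreasing. So along each trajectory there is a $\delta>0$ such that eventually none of them lies in $(0,\delta)$. From then on $Q\preceq Q^2/\delta$, and

$$u^T(\nu I-S)u\le|Qv|^2/\delta=|Bu|^2/\delta .$$

Thus $\psi(H_j)\le\|B_j\|^2/\delta\to0$.

*Step 3: $\mathcal E$ has probability zero.* Consider the compact set

$$\mathcal C=\{(H,u):\ H\in\mathcal O,\ B=0,\ \operatorname{spec}S=\Sigma,\ |u|=1,\ u\perp\ker(\nu I-S)\}.$$

Let pairs $(H,u)\in\mathcal O\times\mathcal P$ evolve by (1) and the second equation of (2). Lemma 2 applies at each point of $\mathcal C$. By continuous dependence, its strict inequality persists, with a margin, for nearby pairs, patterns and durations. Neighborhoods of points in the support of $\mu\otimes\rho$ have positive probability.

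A finite cover of $\mathcal C$ now gives a neighborhood $\mathcal U$ of $\mathcal C$, an integer $\ell$ and constants $\theta,\pi_0>0$ with the following property. Whenever $H_j$ has an eigenvector $(u,v)$ for $\nu$ with $(H_j,u)\in\mathcal U$,

$$\Pr\Big(\max_{0\le i\le \ell}\psi(H_{j+i})>\theta\ \Big|\ \mathcal F_j\Big)\ge\pi_0. \tag{8}$$

The constant $\pi_0$ includes the probability $\epsilon^\ell$ that the next $\ell$ rounds are all random.

On $\mathcal E$ such an eigenvector exists for all large $j$. If not, take a subsequence of failures that converges to some $\operatorname{diag}(S_*,D_\infty)$. As no eigenvector is hidden, the components $u$ of the vectors in $\ker(\nu I-H_j)$ form a space of dimension greater than $\dim\ker(\nu I-S_*)$. Choose in it a unit vector $u_j\perp\ker(\nu I-S_*)$. A subsequence of $(H_j,u_j)$ converges to a point of $\mathcal C$, which is a contradiction.

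Let $\mathcal G_J$ be the event that $\psi(H_i)>\theta$ for some $i\ge J$. By Lévy's zero-one law, $\Pr(\mathcal G_J\mid\mathcal F_j)$ tends almost surely to the indicator of $\mathcal G_J$. By (8), this indicator equals one almost surely on $\mathcal E$, for every $J$. Step 2 then forces $\Pr(\mathcal E)=0$. Thus $V\to0$ almost surely.

*Step 4: the rate.* Let $\chi$ be the minimal polynomial of $H_0$. The upper left block of $\chi(H)=0$ equals $\chi(S)+O(\|B\|^2)$, since every further term contains both $B$ and $B^T$. The roots of $\chi$ are simple, so every $s_i$ lies within $O(\|B\|^2)$ of the spectrum. If $V$ is below a fixed $v_0>0$, the eigenvalue nearest to $s_i$ is $\kappa_i$. In that case $V=O(\|B\|^2)$, and (7) gives

$$\mathbb E[V_{j+1}\mid\mathcal F_j]\le e^{-c}V_j$$

with a constant $c>0$. On the event $V_J<v_0$, the sequence $(e^{cj}V_j)_{j\ge J}$ is a nonnegative supermartingale, and is almost surely bounded. Almost surely this event occurs for some $J$.

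For all $t$ we have $\|D-D_\infty\|\le\operatorname{tr}(D-D_\infty)=V$. Since $\|H\|$ is constant, also

$$2\|B\|^2=\sum_{i\le k}(\kappa_i^2-s_i^2)+\|D_\infty\|^2-\|D\|^2=O(V).$$

As $V$ is monotone, (4) follows.

Finally, return to the full space and let $\lambda_k>\lambda_{k+1}$. If no eigenvector with eigenvalue at least $\lambda_k$ is hidden, then $\kappa_i=\lambda_i$ for $i\le k$. The projection $\Pi$ onto the dominant subspace then satisfies

$$V=\operatorname{tr}\big(H(\Pi-P)\big)\ge\tfrac12(\lambda_k-\lambda_{k+1})\|\Pi-P\|^2 .$$

If such an eigenvector is hidden, it stays in the dominant subspace and orthogonal to $\mathcal P$ forever. ∎

### 2.5. Locking to a periodic signal

A signal is *persistently exciting* if there are $T,\alpha,\beta>0$ such that $\int pp^Tdt\succeq\alpha P$ and $\int|p|^2dt\le\beta$ on every interval of length $T$. This condition does not suffice in Theorem 1, because the matrix can rotate along with the signal and stop learning.

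**Theorem 2** *For every spectrum with $\lambda_1>\lambda_k>\lambda_{k+1}$ there are a periodic, persistently exciting signal with $|p|=1$ and a nonempty open subset of $\mathcal O$ from which $\inf_t\|B(t)\|>0$. From these initial states the dominant subspace does not converge to $\mathcal P$.*

*Proof.* By orthogonal invariance we may first fix $H_*\in\mathcal O$, with orthonormal eigenvectors $x_1,\dots,x_n$, and then choose $\mathcal P$. Let $K$ be the restriction of $H_*$ to $\mathcal K=\operatorname{span}(x_1,x_k,\dots,x_n)$. For small $\delta>0$ put

$$f=x_1\cos\delta+2^{-1/2}(x_k+x_{k+1})\sin\delta,\qquad Kf=af-\omega f',$$

where $f'\perp f$ is a unit vector and $\omega>0$. Note that $\omega$ is of exact order $\delta$. Let

$$\mathcal P=\operatorname{span}(f,f',x_2,\dots,x_{k-1}).$$

The vectors $f,Kf,K^2f$ are independent, so $H_*$ has $B\ne0$.

Put $J=f'f^T-ff'^T$. In each period, present first $p=e^{\omega tJ}f$ for a time $2\pi/\omega$. Then present $p=x_s$ for a time $k-s$, for $s=2,\dots,k-1$. This signal is persistently exciting. Let $F$ be its period map.

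During the revolution, $G=e^{-\omega tJ}He^{\omega tJ}$ satisfies

$$\dot G=[fe^T-ef^T,G],\qquad e=e(G)=(I-ff^T)Gf+\omega f'. \tag{9}$$

At the end of the revolution $G=H$. Let $\mathcal O'\subset\mathcal O$ be the invariant submanifold on which $Hx_s=\lambda_sx_s$ for $2\le s\le k-1$. Presenting $x_s$ does not move its points. So $\mathcal M=\{H\in\mathcal O':e(H)=0\}$ consists of fixed points of $F$, and it contains $H_*$.

We compute $dF$ at $H_*$. The tangent space is the direct sum of invariant subspaces of three kinds.

1) *The space $T\mathcal O'$.* Let $L$ be the compression of $aI-K$ to $\mathcal K\cap f^\perp$. It is positive definite for small $\delta$. For $y\in\mathcal K\cap f^\perp$, the tangent vector $[fy^T-yf^T,H_*]$ changes $e$ by $-Ly$. Thus $e:\mathcal O'\to\mathcal K\cap f^\perp$ is a submersion at $H_*$, and $\mathcal M$ is a manifold nearby. By (9), $dF$ acts on $T\mathcal O'/T\mathcal M$ as the contraction $e^{-2\pi L/\omega}$.

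2) *The vectors $x_sx_{s'}^T+x_{s'}x_s^T$, with $2\le s<s'\le k-1$ and $\lambda_s>\lambda_{s'}$.* The revolution leaves them unchanged. The rest of the period multiplies them by $e^{-(\lambda_s-\lambda_{s'})(s'-s)}<1$.

3) *The vectors $bx_s^T+x_sb^T$, with $2\le s\le k-1$ and $b$ in the range of $A_s=\lambda_sI-K$.* The linearized equation is $\dot b=A_sff^Tb$ during the revolution, $\dot b=-A_sb$ while $x_s$ is presented, and $\dot b=0$ otherwise. So $dF$ acts as

$$e^{-(k-s)A_s}\exp(2\pi\omega^{-1}A_sff^T).$$

As $\delta\to0$, the second factor tends to $I-x_1x_1^T$ on the range of $A_s$. For $\lambda_s<\lambda_1$, this follows from

$$\exp(tA_sff^T)=I+c^{-1}(e^{tc}-1)A_sff^T,\qquad c=f^TA_sf\to\lambda_s-\lambda_1<0 .$$

For $\lambda_s=\lambda_1$, the range is $\mathcal K\cap x_1^\perp$, and there $A_sff^T=O(\delta^2)$. The eigenvalues of the limiting product are $0$ or of the form $e^{-(k-s)(\lambda_s-\lambda_j)}$ with $\lambda_j<\lambda_s$.

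For small $\delta$, the map $dF$ thus has spectral radius below one on $T\mathcal O/T\mathcal M$. Take local coordinates $(y,z)$ with $\mathcal M=\{z=0\}$, and write $F(y,z)=(y',z')$. In a suitable norm, near $H_*$,

$$|z'|\le\theta|z|,\qquad |y'-y|\le C|z|,\qquad\theta<1 .$$

Summing the geometric series shows that $H_*$ is a Lyapunov stable fixed point. Along its periodic orbit $\|B\|$ is a positive constant. By continuous dependence over one period, $\|B\|$ stays bounded away from zero for all nearby initial states. Convergence of the dominant subspace to $\mathcal P$ would imply $B\to0$. ∎

### 2.6. The exact condition for a multiple eigenvalue

Now let $\lambda=\lambda_1$ have multiplicity $m$, with $k\le m<n$. The other eigenvalues are arbitrary. Put

$$M=\lambda I-H,\qquad \gamma=\lambda-\lambda_{m+1},\qquad\Gamma=\lambda-\lambda_n.$$

We say that a solution *learns* $\mathcal P$ if $M(t)P\to0$.

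Let $\Pi$ project onto $\ker M$, and let $\zeta=\det\Pi_{11}\in[0,1]$ be the determinant of its block on $\mathcal P$. For $m=k$ this is the determinant similarity, whose monotonicity Zhang and Balzano [6] used for a Grassmannian iteration. We shall see that it is monotone under (1) whatever the lower eigenvalues are. The equation $\zeta=0$ defines a proper algebraic subset of $\mathcal O$.

Call $p$ *sufficient* if all solutions of

$$\dot z=-pp^Tz,\qquad z\in\mathcal P, \tag{10}$$

tend to zero. This property is weaker than persistent excitation. See [12] for conditions under which it holds or fails.

**Theorem 3** *Let the principal eigenvalue have multiplicity $m$, with $k\le m<n$.*

*(a) If $\zeta(0)=0$, the solution does not learn $\mathcal P$ for any signal.*

*(b) If $p$ is sufficient and $\zeta(0)>0$, then $H(t)$ converges to a matrix with principal eigenspace $\mathcal P\oplus(\ker M(0)\cap\mathcal P^\perp)$.*

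*(c) If $p$ is not sufficient, the initial states from which $\mathcal P$ is learned have measure zero.*

*(d) Let $\zeta(0)>0$. If $\int_t^{t'}pp^T\succeq\alpha P$ with $\alpha\geq 0$, and $\int_t^{t'}|p|^2\le\beta$, then*

$$\frac1{\zeta(t')}-1\le\Big(\frac1{\zeta(t)}-1\Big)\exp\Big(-\frac{2\gamma\alpha}{(1+2\Gamma\beta)^2}\Big).$$

Since $\|(I-\Pi)P\|^2\le\zeta^{-1}-1$, part (d) gives global exponential convergence under persistent excitation. With Theorem 2 it settles the role of the multiplicity. *Given $\lambda_k>\lambda_{k+1}$, the dominant subspace tends to $\mathcal P$ for every persistently exciting signal and almost every initial state if and only if $\lambda_1=\lambda_k$.*

We need an energy estimate of a kind familiar in adaptive control.

**Lemma 3** *Let $p$ be sufficient. If $w(t)\in\mathcal P$ satisfies $\dot w=hp+f$, with $h\in L^2$, $f\in L^1$ and $p^Tw\in L^2$, then $w\to0$.*

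*Proof.* Let $z$ solve (10) with $z(T)=w(T)$. Put $d=w-z$ and $\tilde h=h+p^Tw$. Then $\dot d=-pp^Td+\tilde hp+f$, so

$$\tfrac{d}{dt}|d|^2\le\tfrac12\tilde h^2+2|f||d| .$$

Hence $\sup_{t\ge T}|d|$ tends to zero as $T\to\infty$. For each $T$ we have $z\to0$, and the claim follows. ∎

*Proof of Theorem 3.* With $r=Mp$ we have $[N,H]=rp^T-pr^T$, and

$$\dot M=-Mrp^T-pr^TM+2rr^T,\qquad \dot\Pi_{11}=M_{11}N\Pi_{11}+\Pi_{11}NM_{11}. \tag{11}$$

Liouville's formula gives

$$\dot\zeta=2(p^TMp)\,\zeta. \tag{12}$$

If $\zeta(0)>0$, it follows that $\int_0^\infty|r|^2\le\Gamma\int_0^\infty p^TMp\le-\frac\Gamma2\log\zeta(0)$, so $r\in L^2$.

(a) By (12), $\zeta$ stays zero. So at every time some unit vector of $\mathcal P$ is orthogonal to $\ker M$, and $\|MP\|\ge\gamma$.

(b) The matrix $W=(I-P)MP$ satisfies

$$\dot W=(I-P)(-Mrp^T+2rr^TP),\qquad Wp=(I-P)r. \tag{13}$$

Lemma 3 applies to each row, so $B\to0$. From $M\Pi=0$ we get $M_{11}\Pi_{11}=B^T\Pi_{21}$. All eigenvalues of $\Pi_{11}$ are at least $\zeta(0)$, so $M_{11}\to0$. Thus $H\to\operatorname{diag}(\lambda I,D_\infty)$. The principal eigenspace of the limit contains $\mathcal P$ and the hidden eigenvectors for $\lambda$. The latter span a space of dimension $m-k$, which proves the formula.

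(c) In this part, constants depend only on $\gamma$ and $\Gamma$. Take two solutions $M,M'$ for the same signal. Put $\Delta=M-M'$, $y=\Delta p$ and $R=|r|+|r'|$. By (11),

$$\tfrac12\tfrac d{dt}\|\Delta\|^2=-2y^TMy+2y^T\Delta r .$$

We have $y^TMy\ge\gamma(|y|^2-|\Pi y|^2)$. Moreover $\Pi y=-\Pi r'=\Pi\Delta M'^+r'$, so $|\Pi y|\le\|\Delta\||r'|/\gamma$. Therefore

$$\tfrac12\tfrac d{dt}\|\Delta\|^2\le-\gamma|y|^2+2\gamma^{-1}R^2\|\Delta\|^2. \tag{14}$$

As $p$ is not sufficient, (10) has a solution $w$ whose norm decreases to $1$. It satisfies $p^Tw\in L^2$. Fix a small $\delta\in(0,1)$. Let $T$ be so large that $|w(T)|\le2$ and $\int_T^\infty(p^Tw)^2\le\delta^2$. Let $\mathcal L_T$ be the set of values $M(T)$ of solutions that learn $\mathcal P$ and satisfy

$$\|M(T)P\|\le\delta,\qquad\int_T^\infty|r|^2\le\delta^2 .$$

For two such solutions, (14) and Gronwall's inequality give

$$\sup_{t\ge T}\|\Delta\|+\|y\|_{L^2(T,\infty)}\le c_1\|\Delta(T)\| .$$

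By (13), $\frac d{dt}(Ww)=(I-P)\big[2r\,r^Tw-(Mr+r)\,p^Tw\big]$. The difference of this expression for the two solutions has norm at most

$$c_2\,(|y|+R\|\Delta\|)\,(|p^Tw|+R).$$

Both $Ww$ and $W'w$ tend to zero. Integrating from $T$ to $\infty$ and using the Cauchy–Schwarz inequality, we find

$$|(I-P)\Delta(T)w(T)|\le c_3\delta\,\|\Delta(T)\|. \tag{15}$$

Suppose that $\mathcal L_T$ has positive measure, and let $M\in\mathcal L_T$ be a density point. Every tangent direction at $M$ is a limit of directions of chords of $\mathcal L_T$. So (15) holds with any tangent vector $X$ in place of $\Delta(T)$.

Take a unit vector $x$ with $Mx=\Gamma x$, write $w=w(T)$, and let $X=[M,xw^T-wx^T]$. Since $|Px|\le\delta/\Gamma$ and $|Mw|\le2\delta$,

$$X=\Gamma(xw^T+wx^T)+O(\delta),\qquad (I-P)Xw=\Gamma|w|^2x+O(\delta).$$

For small $\delta$ this contradicts (15). Thus $\mathcal L_T$ is a null set. Every learning solution has $r\in L^2$ by (a), so it passes through $\mathcal L_T$ for some large integer $T$. The time $T$ maps are diffeomorphisms, which proves (c).

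(d) We freeze the state over the interval, as in the analysis of adaptive filters in [13]. Let $Y=M(0)^{1/2}\Theta^TP=\Theta^TM^{1/2}P$, and put $E=\int_t^{t'}|Yp|^2=\int_t^{t'}p^TMp$. Then

$$\dot Y=\Theta^TM^{1/2}(pr^T-rp^T)P,\qquad \|\dot Y\|\le2\Gamma|p||Yp| .$$

So $\|Y(s)-Y(t)\|\le2\Gamma\sqrt{\beta E}$ for $s\in[t,t']$, and

$$\sqrt\alpha\,\|Y(t)\|\le\Big(\int_t^{t'}|Y(t)p(s)|^2ds\Big)^{1/2}\le(1+2\Gamma\beta)\sqrt E .$$

Also $\|Y\|^2=\operatorname{tr}M_{11}\ge\gamma\operatorname{tr}(I-\Pi_{11})\ge\gamma(1-\zeta)$.

Write $\zeta=\zeta(t)$, $\zeta'=\zeta(t')$ and $\theta=2\gamma\alpha/(1+2\Gamma\beta)^2$. By (12), $\zeta'=\zeta e^{2E}\ge\zeta e^{\theta(1-\zeta)}$. Hence

$$1-\zeta'\le(1-\zeta)(1-\theta\zeta)\le(1-\zeta)e^{-\theta\zeta}.$$

Dividing this by the lower bound for $\zeta'$ proves (d). ∎

Consider for example $k=2$ and $p=(\cos\varphi,\sin\varphi)$ with $\varphi=\log(1+t)$. This signal has unit length, and every tail spans $\mathcal P$. The unit vector $w=(-\sin\varphi,\cos\varphi)$ satisfies $p^Tw=0$ and $\dot w=-p/(1+t)$. By Lemma 3 the signal is not sufficient. It meets the hypothesis of Theorem 1 of [1], yet by (c) the conclusion fails for almost every initial state. Theorem 3 with $m=k$ is the corrected form of that statement.

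### 2.7. Application to associative memory

Consider the network used in [1], $\dot x=-x+H\operatorname{sat}(x)$, where $\operatorname{sat}$ clips each entry to $[-1,1]$. With the weights frozen, a pattern $y\in\{\pm1\}^n$ is the output of an asymptotically stable equilibrium if $y_i(Hy)_i>1$ for all $i$. It is not the output of any equilibrium if $y_i(Hy)_i<1$ for some $i$.

Let $d>0$ be the least distance to $\mathcal P$ of a binary pattern outside $\mathcal P$. Suppose that $\lambda_1,\dots,\lambda_k$ lie within $\delta$ of some $\lambda>1$, and that the other eigenvalues are at most $-\tau$, where

$$\delta\sqrt n<\lambda-1,\qquad \tau d^2>n(\lambda+\delta-1).$$

Train with a partly random signal with irreducible $\Xi$, from a state with no hidden eigenvector in its dominant subspace. By Theorem 1, almost surely every limit point $H$ of the weights has $\mathcal P$ as its dominant subspace. For such a limit point and a binary pattern $y$:

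- If $y\in\mathcal P$, then $|Hy-\lambda y|\le\delta\sqrt n$, so $y_i(Hy)_i>1$ for all $i$.
- If $y\notin\mathcal P$, then $y^THy\le(\lambda+\delta)n-\tau d^2<n$, so $y_i(Hy)_i<1$ for some $i$.

These inequalities are strict and there are finitely many patterns. So almost surely, from some time on, the stored binary patterns are exactly those in $\mathcal P$, although the weights may keep moving. Equal leading eigenvalues are not needed for this.

If a spanning training set is not irreducible, as with orthogonal patterns, one extra pattern repairs it. It suffices to add a vector of $\mathcal P$ that is orthogonal to no member of some basis taken from the set.
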